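\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}
\usepackage{booktabs}
\usepackage{enumitem}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sonnenschein--Mantel--Debreu Theorem for Spatially Flexible Loads with Heterogeneous Values of Time}
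\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Electric vehicle charging couples a road network to an electricity market through locational marginal prices (LMPs). When all drivers value time equally, the generalized competitive equilibrium (GCE) of the coupled system solves a convex program. This paper determines what remains of that structure when values of time differ. For any population of two or more driver classes with rational masses, we characterize the continuous price--load maps that road networks can approximate on a compact set of prices. The load must split among the classes so that its sum, weighted by reciprocal values of time, is a supergradient of a concave function. Affine travel times and one origin--destination pair per class suffice. With two distinct values of time, however close, the condition allows every continuous map with values near a given positive load profile. A GCE still exists if the grid can serve every charging pattern with a margin. However, within a small convex set of positive loads that are identified by their LMP differences, the equilibria can approximate any nonempty compact set. Computing a GCE to a prescribed number of digits is PPAD-hard on a fixed three-bus grid. Finally, we find the exact price of anarchy for nonnegative generation costs, degree-$d$ travel times with nonnegative coefficients, and values of time within a factor $\kappa$. It equals $\kappa^d$ once $\kappa^d\ge d+1$, whereas it is at most linear in $\kappa$ under uniform LMPs.
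\end{abstract}

\section{Introduction}

Electric vehicles (EVs) and geo-distributed datacenters can move their consumption among the buses of a power grid. Such \emph{spatially flexible loads} (FLs) react to locational marginal prices (LMPs), change those prices by reacting, and delay one another on a second network. Gu and Qin \cite{guqin} describe the resulting outcome by a \emph{generalized competitive equilibrium} (GCE). In their framework, the grid sees an FL system only through a price--load map, which is generated by a convex value function of the nodal loads. The GCE then solves one convex program, and its existence, uniqueness, and efficiency can be studied without reference to the roads.

For EVs, this reduction uses a single monetary value of travel time. Measured values of time differ substantially across drivers \cite{small}. At fixed prices, such differences cause little difficulty: after each driver's cost is expressed in units of time, the traffic equilibrium again solves a convex program \cite{yanghuang}. The grid also solves a convex program, in units of money. But there is no longer a common rate at which the two objectives can be added. Two questions follow. \emph{Which price--load maps can a road network present to the grid? Which properties of the GCE survive when drivers value time differently?}

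\subsection{Contributions and Paper Organization}

We add driver classes to the model of \cite{guqin} (Section~\ref{sec:model}), characterize the resulting price--load maps (Section~\ref{sec:general}), and derive the consequences for the electricity market (Section~\ref{sec:coupled}). Proofs are in the appendices. The main results are as follows.
\begin{enumerate}[label=\roman*), leftmargin=*]
\item For each population of at least two classes with rational masses, we give a necessary and sufficient condition for a continuous map on a compact price set to be a uniform limit of price--load maps (Theorem~\ref{thm:main}). With equal values of time, this is the convex model of \cite{guqin}. With unequal values, it admits every continuous map into an explicit polytope of loads.
\item On any grid with adequate supply, a GCE exists. On convex parts of this polytope where LMPs are unique and their differences identify the load, the set of GCEs can approximate any nonempty compact set (Theorem~\ref{thm:sets}). Computing a GCE to a prescribed number of digits is PPAD-hard with three buses and two origin--destination (OD) pairs (Theorem~\ref{thm:ppad}).
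\item For polynomial travel times with nonnegative coefficients and nonnegative generation costs, we determine the worst-case efficiency of the GCE over all grids and road networks (Theorem~\ref{thm:poa}). Coupling to the grid leaves the classical bound unchanged when values of time are equal. When they differ by a large factor $\kappa$, it raises the bound from at most linear in $\kappa$ to $\kappa^d$, where $d$ is the degree.
\end{enumerate}

\subsection{Related Literature}

Equilibria of coupled power and transportation systems are studied in \cite{alizadeh,wei,guqin,mouqin}. The convex characterizations in \cite{guqin,mouqin} rely on a potential measured in money. Reference \cite{guqin} also treats strictly monotone games without a potential, and several FL systems that interact only through the grid. In each of these cases, the aggregate load is a monotone function of prices. Classes that share roads and have different values of time need not satisfy this property.

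In exchange economies, Sonnenschein, Mantel, and Debreu \cite{sonnenschein,mantel,debreu} showed that individual rationality places almost no restriction on aggregate excess demand. Mas-Colell \cite{mascolell} obtained the counterpart for equilibrium sets. Those theorems rest on income effects, which are absent here: every driver buys one unit, and costs are linear in money. Our condition uses inequalities of the type introduced by Afriat \cite{afriat}, and our test for coexisting equilibria is in the spirit of Brown and Matzkin \cite{brownmatzkin}.

Heterogeneous users are known to cause multiple equilibria in traffic \cite{milchtaich} and communication networks \cite{tang}. Klimm and Warode \cite{klimm} proved that computing a traffic equilibrium with class-specific affine link costs is PPAD-complete, already for two classes. In our instances, all classes experience the same travel times, the traffic problem is convex at every price, and the feedback passes through only two price differences.

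Two earlier ideas enter our constructions. Itai \cite{itai} encoded linear programs as capacitated two-commodity flows. We need an encoding that has no capacities and in which almost all drivers carry the output, since every driver contributes to the load. Mehta \cite{mehta} evaluated piecewise linear circuits by linear programs with rapidly decreasing weights. We use both that device and her hardness theorem. Our efficiency bound follows the variational arguments of \cite{roughgarden,correa}. Expressions of the same form arise for mixed autonomous traffic in \cite{lazar}, where classes differ in the congestion that they cause.

\section{Framework}\label{sec:model}

There are $N\ge2$ buses. Every driver charges the same amount of energy. Units are chosen so that this amount and the total mass of drivers both equal one. The charging load therefore lies in
$\Delta:=\{\bs\in\mathbb{R}^N_+:\one^\top\bs=1\}$.
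Norms are Euclidean unless indicated, and $\mathbf{e}_N$ is the $N$-th unit vector.

\subsection{Economic Dispatch and Prices}

The power system is that of \cite{guqin}. Generation $\mathbf{g}$ lies in a compact box $\mathcal{G}$ and has a continuous, separable, strictly convex cost $C$. The stationary load is $\bm{\ell}$, and $\mathcal{P}$ is the polytope of injections allowed by DC power flow and the line limits. The cost of serving $\bs$ is the convex function
\begin{equation}
G(\bs):=\min\{C(\mathbf{g}):\mathbf{g}\in\mathcal{G},\ \mathbf{g}-\bm{\ell}-\bs\in\mathcal{P}\}.
\end{equation}
The LMP vectors at $\bs$ are the elements of $\partial G(\bs)$.

\begin{assumption}[Adequate Supply]\label{ass:supply}
The function $G$ is finite on a neighborhood of $\Delta$ in $\mathbb{R}^N$.
\end{assumption}

This assumption is maintained throughout. It implies that, on $\Delta$, the correspondence $\partial G$ is bounded, has a closed graph, and has nonempty convex values \cite[Secs.~23--24]{rockafellar}. The \emph{relative price} of an LMP vector $\blam$ is its orthogonal projection $\bpi$ onto $\mathcal{H}:=\{\bpi:\one^\top\bpi=0\}$.

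\subsection{Model of Heterogeneous Flexible Loads}

A \emph{population} consists of $K$ classes with masses $\rho_k>0$, which sum to one, and values of time $v_k>0$. Its spread and harmonic mean are
\[
\kappa:=\frac{\max_k v_k}{\min_k v_k},\qquad
\bar v:=\Big(\sum\nolimits_k\frac{\rho_k}{v_k}\Big)^{-1}.
\]

A \emph{road network} is a finite directed graph in which some nodes host charging stations, each connected to one bus. Link $e$ has a continuous, nonnegative, nondecreasing travel time $t_e$. A \emph{route} is a path from an origin to the station where the driver charges, followed by a path to the destination. Each class is divided among finitely many OD pairs, each with a nonempty set of permitted routes. Our constructions use a narrower family.

\begin{definition}[Plain Network]
A road network is \emph{plain} if each class has one OD pair, all routes are permitted, and $t_e(y)=a_ey+b_e$ with $a_e>0$ and $b_e\ge0$ for every link $e$.
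\end{definition}

Let $\mathcal{X}$ be the polytope of route flows $\bx$, indexed by class and route. A flow determines link flows $y_e$ and class loads $\bs^{(k)}\in\rho_k\Delta$. Its \emph{load} and \emph{weighted load} are
\begin{equation}\label{eq:loads}
\bs=\sum\nolimits_k\bs^{(k)},\qquad \bw=\sum\nolimits_k\bs^{(k)}/v_k .
\end{equation}
A driver of class $k$ who takes route $r$ and charges at bus $i$ pays $v_k\sum_{e\in r}t_e(y_e)+\lambda_i$. A flow is a \emph{user equilibrium} (UE) at $\blam$ if all drivers use cheapest permitted routes. The \emph{price--load map} $\bsig(\blam)$ is the set of UE loads. It depends on $\blam$ only through its relative price.

The next fact is standard in multiclass traffic assignment \cite{yanghuang}.

\begin{lemma}[Potential in Units of Time]\label{lem:potential}
Let $\Phi(\bx):=\sum_e\int_0^{y_e}t_e(y)\,\mathrm{d}y$. The UEs at $\bpi\in\mathcal{H}$ are the minimizers in
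\begin{equation}\label{eq:potential}
V(\bpi):=\min_{\bx\in\mathcal{X}}\ \Phi(\bx)+\bpi^\top\bw(\bx).
\end{equation}
If $\bw(\bpi)$ is the weighted load of a UE at $\bpi$, then for all $\bpi'\in\mathcal{H}$,
\begin{equation}\label{eq:afriat}
V(\bpi')\le V(\bpi)+\bw(\bpi)^\top(\bpi'-\bpi).
\end{equation}
\end{lemma}

Thus the quantity that responds monotonically to prices is $\bw$, while the quantity that sets prices is $\bs$.

\subsection{Generalized Competitive Equilibrium}

The optimal dispatch is determined by the load, so the definition in \cite{guqin} can be stated without it.

\begin{definition}[GCE]
A pair $(\bs,\blam)$ is a GCE if $\bs\in\bsig(\blam)$ and $\blam\in\partial G(\bs)$. We then call $\bs$ a \emph{GCE load}.
\end{definition}

If all values of time equal $v$, then $\bs=v\bw$, and the GCE flows are the minimizers of $v\Phi(\bx)+G(\bs(\bx))$. This is the characterization in \cite[Thm.~1]{guqin}.

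\section{General Results}\label{sec:general}

\subsection{Structural Characterization of Price--Load Maps}

We show that \eqref{eq:afriat} is the only restriction that equilibrium on the roads imposes, up to approximation.

\begin{definition}[Admissible Map]\label{def:adm}
Fix a population and a set $\Lambda\subset\mathcal{H}$. A map $\bff:\Lambda\to\Delta$ is \emph{admissible} if there are functions $\bs^{(k)}:\Lambda\to\rho_k\Delta$ and $V:\Lambda\to\mathbb{R}$ such that $\sum_k\bs^{(k)}=\bff$ and, with $\bw:=\sum_k\bs^{(k)}/v_k$, inequality \eqref{eq:afriat} holds for all $\bpi,\bpi'\in\Lambda$. It is \emph{strictly admissible} if the inequality can be made strict whenever $\bpi\ne\bpi'$.
\end{definition}

No road network appears in this definition. When $\Lambda$ is finite, admissibility is a linear feasibility problem.

\begin{theorem}[Characterization of Price--Load Maps]\label{thm:main}
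Fix a population with $K\ge2$ classes and rational masses. Let $\Lambda\subset\mathcal{H}$ be nonempty and compact, and let $\bff:\Lambda\to\Delta$ be continuous. The following are equivalent.
\begin{enumerate}[label=\roman*), leftmargin=*]
\item For every $\eps>0$, some road network has, at each $\bpi\in\Lambda$, a UE whose load is within $\eps$ of $\bff(\bpi)$.
\item The map $\bff$ is admissible.
\item For every $\eps>0$, some plain network has, at each $\bpi\in\Lambda$, a unique UE, and its load is within $\eps$ of $\bff(\bpi)$.
\end{enumerate}
\end{theorem}

When the values of time coincide, admissibility says that $\bff$ itself is a supergradient of a concave function. The convex model of \cite{guqin} therefore omits no restriction that survives uniform limits. To describe the other case, define for $\bar\bs\in\Delta$ the polytope
\[
\mathcal{Q}(\bar\bs):=\Big\{\sum_k\bs^{(k)}:\ \bs^{(k)}\in\rho_k\Delta,\ \sum_k\frac{\bs^{(k)}}{v_k}=\frac{\bar\bs}{\bar v}\Big\}.
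\]
It consists of the loads that can be reached from the proportional split $\bs^{(k)}=\rho_k\bar\bs$ without changing the weighted load.

\begin{corollary}[Arbitrary Price Response]\label{cor:any}
In the setting of Theorem~\ref{thm:main}, every continuous map $\bff:\Lambda\to\mathcal{Q}(\bar\bs)$ is a uniform limit of price--load maps of plain networks. If $\kappa>1$ and $\bar\bs>\mathbf{0}$, then $\mathcal{Q}(\bar\bs)$ is a neighborhood of $\bar\bs$ in $\Delta$. If $K=2$ and $v_1<v_2$, then
\begin{equation}\label{eq:box}
\mathcal{Q}(\bar\bs)=\{\bs\in\Delta:\ (v_1/\bar v)\,\bar\bs\le\bs\le(v_2/\bar v)\,\bar\bs\}.
\end{equation}
\end{corollary}

For example, take two classes of equal mass with $v_2=3v_1$. Any continuous response can then be approximated, provided that it keeps each nodal load between $2/3$ and $2$ times a reference level. The load at a bus may rise with its own price, and it may reverse direction arbitrarily often. No convex value function generates such a response.

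\begin{remark}[Two OD Pairs Are Needed]
Suppose that $N=2$ and that all classes share one OD pair and one route set. Write $p=\lambda_1-\lambda_2$. Minimizing \eqref{eq:potential} for a given $s_1$ leaves, up to a term independent of $s_1$, an objective $J(s_1)+pA_\pm(s_1)$. Here $J$ is the least value of $\Phi$, and $A_\pm$ is the smallest attainable $w_1$ if $p\ge0$ and the largest if $p<0$. Both functions $A_\pm$ are strictly increasing. The objective thus has strictly increasing differences in $(s_1,p)$, so $s_1$ is nonincreasing in $p$ and Corollary~\ref{cor:any} fails.
\end{remark}

\subsection{Road Networks that Solve Convex Programs}

The main step toward Theorem~\ref{thm:main} is the following construction. It makes independent drivers behave as though one agent chose all class loads subject to arbitrary linear constraints.

\begin{lemma}[Simulation of a Convex Program]\label{lem:sim}
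Fix a population with $K\ge2$ classes and rational masses. Let $\Xi$ be a nonempty rational polytope whose points $\bxi$ include, among their coordinates, share vectors $\bxi^{(1)},\dots,\bxi^{(K)}\in\Delta$. Let $\psi$ be a linear function plus a nonnegative combination of squares of linear functions, all with rational coefficients. Let $R\ge1$, $\delta\in(0,1/2]$, and $\eps\in(0,1]$ be rational.

There is a plain network with the following property. For each $\bpi\in\mathcal{H}$ with $\|\bpi\|\le R$, the UE is unique, and its load satisfies
\begin{equation}\label{eq:simload}
\Big\|\bs-(1-\delta)\sum\nolimits_k\rho_k\bxi^{(k)}-\delta\mathbf{e}_N\Big\|\le\eps
\end{equation}
for some $\bxi\in\Xi$ whose objective value is within $\eps$ of
\begin{equation}\label{eq:program}
\min_{\bxi\in\Xi}\ \psi(\bxi)+\sum\nolimits_k\frac{\rho_k}{v_k}\,\bpi^\top\bxi^{(k)}.
\end{equation}
For a fixed population and fixed $\delta$, the network can be computed in time polynomial in the bit lengths of $\psi$, $R$, $\eps$, and the constraints defining $\Xi$.
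\end{lemma}

A steep link holds the total flow of its routes nearly constant, and so enforces a linear equation. One class travels west and the others travel east, which makes switching between their routes a long detour. A single route of small flow can control many others by meeting them in turn. The drivers who perform the computation can therefore have an arbitrarily small total mass $\delta$. This is why the necessary condition in Theorem~\ref{thm:main} is also sufficient.

\section{Coupled Power and Transportation Networks}\label{sec:coupled}

\subsection{Existence and Multiplicity of GCE}

We now fix the grid and let the road network vary. Call a set $\mathcal{Z}\subset\Delta$ \emph{price-identified} if the LMP vector is unique at each $\bz\in\mathcal{Z}$ and its relative price $\bpi(\bz)$ is one-to-one on $\mathcal{Z}$.

\begin{theorem}[Structure of the Set of GCEs]\label{thm:sets}
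A GCE exists for every population and every road network. For a population with $K\ge2$ classes and rational masses, the following also hold.
\begin{enumerate}[label=\roman*), leftmargin=*]
\item Let $\mathcal{Z}$ be finite, nonempty, and price-identified. Suppose that for every $\eps>0$ some road network has a GCE load within $\eps$ of each point of $\mathcal{Z}$. Then the map $\bpi(\bz)\mapsto\bz$ is admissible. Conversely, if this map is strictly admissible, then such networks exist and can be chosen plain.
\item Let $\mathcal{Z}_0\subset\mathcal{Q}(\bar\bs)$ be compact, convex, and price-identified. For every nonempty compact $\mathcal{Z}\subset\mathcal{Z}_0$ and every $\eps>0$, some plain network has a set of GCE loads within Hausdorff distance $\eps$ of $\mathcal{Z}$.
\end{enumerate}
\end{theorem}

Suppose that $\kappa>1$, and that LMPs are unique along a short segment through a positive load, with some LMP difference strictly monotone. This occurs, for instance, when a congested line in a two-bus grid separates two unconstrained generators with quadratic costs. Part~ii) then gives road networks with arbitrarily many GCEs on that grid.

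\begin{remark}[Size of the Indeterminacy]
The indeterminacy is limited when values of time are close. Let $(\bs,\blam)$ and $(\bs',\blam')$ be GCEs of one system, and put $\mathbf{u}=\blam-\blam'$. Lemma~\ref{lem:potential} gives $(\bw-\bw')^\top\mathbf{u}\le0$. Subtracting $\bar v$ times this quantity from $(\bs-\bs')^\top\mathbf{u}$ yields
\[
0\le(\bs-\bs')^\top\mathbf{u}\le\max_{i,j}(u_i-u_j)\sum\nolimits_k\rho_k\Big|1-\frac{\bar v}{v_k}\Big|.
\]
\end{remark}

\subsection{Computation of GCE}

Consider three buses, with lines of unit capacity from bus~3 to buses~1 and~2. Each bus has a generator with cost $g^2/2$ and range $[0,10]$, and $\bm{\ell}=(5,5,0)^\top$. For all $\bs$ near $\Delta$, both lines are congested away from bus~3, and
\begin{equation}\label{eq:threebus}
\blam=\blam^0+\bs,\qquad\blam^0:=(4,4,2)^\top.
\end{equation}

\begin{theorem}[Hardness on a Three-Bus Grid]\label{thm:ppad}
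Fix this grid and any population with rational data and $\kappa>1$. The following problem is PPAD-hard: given a plain network with rational coefficients and a tolerance $\eps>0$ written in binary, find a point within $\eps$ of a GCE load.
\end{theorem}

The population may have just two classes. In these instances, the UE at given prices and the dispatch at given loads are both convex quadratic programs of polynomial size. For the former, one uses link flows before and after charging as variables. The same would be true of the GCE if $\kappa$ were one. The hardness thus comes entirely from closing the loop between the two systems.

\subsection{Social Welfare Property}

Let $y_e^{(k)}$ be the flow of class $k$ on link $e$, and let $Y_e:=\sum_kv_ky_e^{(k)}$. The social cost of a flow is
\[
\mathrm{SC}(\bx):=\sum\nolimits_eY_e\,t_e(y_e)+G(\bs).
\]
The \emph{price of anarchy} (PoA) compares the social cost at a GCE with its minimum over $\mathcal{X}$. For an integer $d\ge1$, put $\beta_d:=d\,(d+1)^{-(d+1)/d}$.

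\begin{theorem}[Exact Price of Anarchy]\label{thm:poa}
Suppose that generation costs are nonnegative and that travel times are polynomials of degree at most $d$ with nonnegative coefficients. For a population of spread $\kappa$, every GCE flow satisfies $\mathrm{SC}(\bx)\le P_d(\kappa)\min_{\mathcal{X}}\mathrm{SC}$, where
\begin{equation}\label{eq:poa}
P_d(\kappa):=\begin{cases}(1-\kappa\beta_d)^{-1},&\kappa^d\le d+1,\\ \kappa^d,&\kappa^d\ge d+1.\end{cases}
\end{equation}
For every $d$ and $\kappa$, no smaller factor holds for all such systems, even with two classes, three buses, and one congestible road.
\end{theorem}

For $\kappa=d=1$, the factor is $4/3$, as in the two-route example of \cite{guqin}. For $\kappa>1$, congestion on the grid can matter greatly. If the LMPs at a GCE are uniform, then its load minimizes $G$ on $\Delta$, and its total travel time is within a factor $(1-\beta_d)^{-1}$ of the minimum \cite{roughgarden}. Its PoA is then at most $\kappa/(1-\beta_d)$. For quartic travel times and $\kappa=3$, this bound is below $6.5$, whereas $P_4(3)=81$.

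In the worst case, a few drivers with a high value of time buy all the capacity of a transmission line in order to avoid a congested road. Because of loop flows, the same capacity could have served the much larger group that congests this road.

\subsection{Illustrative Example}

Multiplicity already occurs in a small system, which we state without normalizing the total mass. Two links $A$ and $B$ each have travel time $t(y)=y$. Class~1 has mass $1$ and $v_1=1$. It either crosses both links and charges at bus~1, or travels for time $4$ and charges at bus~2. Class~2 has mass $6$ and $v_2=3$. It either crosses one of the two links and charges at bus~1, or travels for time $2$ and charges at bus~2. Each bus has a large generator with cost $g^2/2$. There is no stationary load, and the line has capacity $0.15$.

Let $p=\lambda_1-\lambda_2$ with $|p|\le1$, and let $z$ be the mass of class~1 at bus~1. Indifference of class~2 gives the flow $y=2-p/3$ on each link. Class~1 then compares $2y+p=4+p/3$ with $4$, so $z=1$ for $p<0$ and $z=0$ for $p>0$. The load at bus~1 is
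\[
s_1=2y-z=4-2p/3-z.
\]
As $p$ rises through zero, each departing driver of class~1 makes room for two drivers of class~2, and $s_1$ increases. Table~\ref{tab:example} lists the resulting equilibria. The same system can congest the line in either direction or leave it uncongested.

\begin{table}[t]
\centering
\caption{Equilibria of the Illustrative Example}
\label{tab:example}
\begin{tabular}{cccc}
\toprule
$z$ & $s_1$ & $(\lambda_1,\lambda_2)$ & Line flow from 1 to 2\\
\midrule
$1$ & $3.2$ & $(3.35,\,3.65)$ & $0.15$\\
$[0.35,\,0.65]$ & $4-z$ & $(3.5,\,3.5)$ & $z-0.5$\\
$0$ & $3.8$ & $(3.65,\,3.35)$ & $-0.15$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Up to approximation on compact price sets, the only general restriction on the price response of an electrified road network concerns the load weighted by reciprocal values of time. When these values differ, the weighted load no longer determines the load that the grid serves. Existence of a GCE persists, and so does an efficiency guarantee, whose exact value we found for polynomial travel times. Uniqueness fails, and computation becomes PPAD-hard, for every spread above one.

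These are worst-case statements. The networks of Lemma~\ref{lem:sim} have steep links and long free-flow times, and we do not claim that actual cities behave like them. They show that a uniqueness theorem for heterogeneous drivers must use more about the system than convex costs and affine travel times. Identifying realistic network classes for which such a theorem holds remains open.

\appendices

\section{Proofs in Sections \ref{sec:model} and \ref{sec:general}}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
The objective in \eqref{eq:potential} is convex and continuously differentiable. Its derivative with respect to a route flow of class $k$ is that route's cost divided by $v_k$. Its optimality conditions on $\mathcal{X}$ are therefore the UE conditions. Evaluating the objective for $\bpi'$ at a minimizer for $\bpi$ gives \eqref{eq:afriat}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
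\emph{Step 1: Normal form.} Add a coordinate for each linear function that is squared in $\psi$, and a nonnegative slack for each inequality. Rescale all coordinates other than the shares affinely so that they lie in $[0,1]$ on $\Xi$, without shifting the slacks. The polytope is now the intersection of a unit cube with rational equations. Up to a constant,
\[
\psi(\bxi)=\sum\nolimits_j(\phi_j\xi_j^2+\phi'_j\xi_j),\qquad\phi_j\ge0.
\]

Scale each equation to have integer coefficients, and divide it by a power $2^T$ exceeding their absolute values. Each coefficient becomes a signed sum of powers $2^{-t}$ with $1\le t\le T$. Introduce coordinates $\xi_{j,t}=2^{-t}\xi_j\in[0,1]$ through the equations $\xi_{j,t}+\xi_{j,t}-\xi_{j,t-1}=0$, where $\xi_{j,0}=\xi_j$. Every equation can then be written as a signed sum of coordinates.

Index all coordinates by $j$ again. Call $\xi_j$ and $1-\xi_j$ \emph{complementary literals}. After replacing $-\xi_j$ by $(1-\xi_j)-1$, each equation states that a list of literals sums to a rational constant. Discard empty equations, and append $\xi_j+(1-\xi_j)=1$ for every $j$. All of this takes polynomial time, since the vertices of $\Xi$ have polynomial bit length \cite[Ch.~10]{schrijver}.

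\emph{Step 2: Intended routes.} Let $M$ be a positive integer for which every $M\rho_k$ is an integer, and put $u:=(1-\delta)/M$. Create the following routes.
\begin{itemize}[leftmargin=*]
\item For each occurrence of a literal in an equation, one route of class~1 labeled by that literal.
\item For each literal, one route of class~2 labeled by it.
\item For each class $k$ and bus $i$, $M\rho_k$ \emph{output routes} of class $k$ labeled by $\xi_i^{(k)}$.
\item For each class, one unlabeled route.
\end{itemize}
Output routes charge at their bus $i$, and all other routes charge at bus $N$. The number $n_0$ of routes of the first two kinds does not depend on $M$. Take the least $M$ with $un_0\le\delta\min_k\rho_k$.

Routes share two kinds of \emph{control links}, each with a target flow $\bar y_e$. For each equation, an \emph{equation link} is shared by the routes created for its literals. Its target is $u$ times the constant of the equation. For each pair of routes with complementary labels, exactly one of which belongs to class~2, a \emph{tie link} is shared by these two routes alone. Its target is $u$.

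Let $X$ be the polytope of flows on the intended routes that meet the class masses. Let
\[
X^\circ:=\{\bx\in X:y_e=\bar y_e\text{ on all control links}\}.
\]
Let $r(j)$ be the route created for $\xi_j$ in the equation $\xi_j+(1-\xi_j)=1$, and define $\xi_j(\bx):=x_{r(j)}/u$.

We claim that $\bxi(X^\circ)=\Xi$. Take $\bx\in X^\circ$. Every literal labels a route of class~1 and a route of class~2. The tie links therefore force all routes outside class~2 with a given label to carry a common flow $up$, where $p\in[0,1]$. They force the routes of class~2 with the complementary label to carry $u(1-p)$. By the appended equations, every labeled route carries $u$ times the value of its label at $\bxi(\bx)$. The other equation links then give $\bxi(\bx)\in\Xi$.

Conversely, a point of $\Xi$ defines such flows on the labeled routes. The output routes of class $k$ carry $(1-\delta)\rho_k$, and its other labeled routes carry at most $un_0\le\delta\rho_k$. The unlabeled route takes the remainder. This proves the claim, and shows that on $X^\circ$,
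\begin{equation}\label{eq:exactload}
\bs^{(k)}(\bx)=(1-\delta)\rho_k\,\bxi^{(k)}(\bx)+\delta\rho_k\mathbf{e}_N.
\end{equation}

\emph{Step 3: The graph.} Number the tie links $1,\dots,E$. Give tie link $e$ its own two endpoints, both at \emph{position} $e$. Give each class its own origin and destination. Classes $k\ne2$ travel from position $0$ to position $E+1$, and class~2 travels from $E+1$ to $0$. Each equation link leads from the origin of class~1 to a new node at position $0$.

An intended route begins with its equation link, if it has one. It then crosses its tie links in the order given by its direction of travel, and ends at its destination. Join these pieces by \emph{connectors}, which are links belonging to this route alone. The \emph{span} of a connector is the distance between the positions of its endpoints. Each span is at least one, and the spans along an intended route sum to $E+1$. Place the route's station at a node that splits its last connector into two halves, each with half of the connector's travel time.

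Consider a walk from the origin of a class to its destination. Suppose that all of its connectors point in the direction of that class. A tie link is the only link leaving its tail, and it has exactly one incoming and one outgoing connector in each direction. Once the walk has entered its first connector, it must therefore follow the route that owns this connector to the end. Its initial part also belongs to that route, because equation links start at the origin. The walk is thus an intended route of its class. Every other walk uses a connector in the opposite direction, so its spans sum to at least $E+3$.

\emph{Step 4: Travel times.} Let $\Gamma>0$ be a constant chosen in Step~5, and give every control link the travel time $\Gamma y$. For an intended route $r$, set
\[
a_r:=\frac\eps2,\qquad b_r:=b_0-\Gamma\sum_{\text{control links }e\in r}\bar y_e.
\]
If $r=r(j)$, add $2(1-\delta)\phi_j/u^2$ to $a_r$ and $(1-\delta)\phi'_j/u$ to $b_r$. Choose $b_0$ so that all $b_r\ge0$. A connector of $r$ with span $n$ has travel time
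\[
nD+\frac{n}{E+1}(a_ry+b_r),
\]
where $D>0$. With all routes permitted, the network is plain.

Link flows never exceed $2$. An intended route therefore takes time at most $(E+1)D+T_0$, where $T_0$ does not depend on $D$. Any other route takes time at least $(E+3)D$. Choose $D$ with $2D>T_0+2R/\min_kv_k$. Then every UE with $\|\bpi\|\le R$ lies in $X$.

On $X$, the objective in \eqref{eq:potential} equals, up to a constant,
\begin{equation}\label{eq:penalty}
\Psi(\bx)+\frac\Gamma2\sum_{\text{control links}}(y_e-\bar y_e)^2+\frac\eps4\|\bx\|^2,
\end{equation}
where $\Psi(\bx):=(1-\delta)\psi(\bxi(\bx))+\bpi^\top\bw(\bx)$. This function is strictly convex, so the UE is unique.

\emph{Step 5: Accuracy.} Let $A\ge1$ be a Lipschitz constant on $X$ for the load and for $\Psi$, valid for all $\|\bpi\|\le R$. Let $\bx$ be the UE, and let $\bx^\circ$ minimize $\Psi$ on $X^\circ$. Points of $X$ have norm at most one. Comparing \eqref{eq:penalty} at $\bx$ and $\bx^\circ$ gives
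\[
\Psi(\bx)\le\Psi(\bx^\circ)+\frac\eps4,\qquad
\frac\Gamma2\sum(y_e-\bar y_e)^2\le2A+1.
\]

Hoffman's bound \cite{hoffman} states that the distance from a point to a nonempty polyhedron is at most $H$ times the norm of its constraint violations, where $H$ depends only on the constraint matrix. For a matrix with entries in $\{0,\pm1\}$, one can take $\log H$ polynomial in its dimensions \cite[Ch.~10]{schrijver}. Hence some $\bx'\in X^\circ$ satisfies
\[
\|\bx-\bx'\|\le H\sqrt{(4A+2)/\Gamma}.
\]
Choose $\Gamma$ so that this is at most $\eps/(4A)$. Then $\Psi(\bx')\le\Psi(\bx^\circ)+\eps/2$, and the loads of $\bx$ and $\bx'$ differ by at most $\eps$.

By \eqref{eq:exactload}, the function $\Psi$ on $X^\circ$ is $1-\delta$ times the objective in \eqref{eq:program}, plus a constant. Since $1-\delta\ge1/2$, the point $\bxi(\bx')$ is $\eps$-optimal and satisfies \eqref{eq:simload}.

For a fixed population and fixed $\delta$, we have $M=O(n_0)$, so the graph has polynomial size. The constants $A,H,\Gamma,b_0,D$, chosen in this order, have polynomial bit length.
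\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly iii) implies i). Below we use the fact that every weighted load satisfies $\|\bw\|\le\one^\top\bw=1/\bar v$.

\emph{i) implies ii).} For each $n$, take a network for $\eps=1/n$. Let $\bs_n^{(k)}(\bpi)$ be the class loads of the UEs in i). Let $V_n$ be its function \eqref{eq:potential}, shifted to vanish at a fixed $\bpi^0\in\Lambda$. By \eqref{eq:afriat}, $|V_n(\bpi)|\le\|\bpi-\bpi^0\|/\bar v$. By Tychonoff's theorem, these functions have a joint cluster point in the topology of pointwise convergence. Each inequality \eqref{eq:afriat} is a closed condition, and $\sum_k\bs_n^{(k)}\to\bff$. The cluster point thus satisfies Definition~\ref{def:adm}.

\emph{ii) implies iii).} We offer the program \eqref{eq:program} a finite menu, with one option for each sample price. Let $\bs^{(k)},\bw,V$ be as in Definition~\ref{def:adm}. Choose an integer $R\ge1$ bounding $\|\bpi\|$ on $\Lambda$, and a rational $\delta\in(0,1/2]$ with $\delta\le\eps/9$. Choose $\varrho>0$ so that $\|\bff(\bpi)-\bff(\bpi')\|\le\eps/3$ whenever $\|\bpi-\bpi'\|\le\varrho$. Put $c:=\delta/(2NR\bar v)$.

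For a small rational $\eta>0$, let $\bpi^1,\dots,\bpi^m\in\Lambda$ be an $\eta$-net of $\Lambda$. Option $j$ has shares and fixed cost
\begin{align*}
\bxi^{k,j}&:=\frac{1-\delta}{\rho_k}\,\bs^{(k)}(\bpi^j)+\frac\delta N\Big(\one-\frac{\bpi^j}{R}\Big)\in\Delta,\\
\psi_j&:=(1-\delta)\big(V(\bpi^j)-\bw(\bpi^j)^\top\bpi^j\big)+c\|\bpi^j\|^2 .
\end{align*}
Its total cost at $\bpi\in\Lambda$ is
\begin{align*}
T_j&:=\psi_j+\sum\nolimits_k\frac{\rho_k}{v_k}\bpi^\top\bxi^{k,j}\\
&\phantom{:}=(1-\delta)\big[V(\bpi^j)+\bw(\bpi^j)^\top(\bpi-\bpi^j)\big]\\
&\qquad+c\|\bpi-\bpi^j\|^2-c\|\bpi\|^2 .
\end{align*}
Applying \eqref{eq:afriat} in both directions shows that the bracket lies between $V(\bpi)$ and $V(\bpi)+2\|\bpi-\bpi^j\|/\bar v$. With $T_*:=(1-\delta)V(\bpi)-c\|\bpi\|^2$, we obtain
\begin{equation}\label{eq:menu}
\begin{aligned}
T_j&\ge T_*+c\|\bpi-\bpi^j\|^2\quad\text{for all }j,\\
\min_jT_j&\le T_*+2\eta/\bar v+c\eta^2 .
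\end{aligned}
\end{equation}

Round the fixed costs to rationals and the shares to rational points of $\Delta$. Do so finely enough that each share vector, and each $T_j$ on $\Lambda$, changes by at most $\eta$. Let $\Xi$ consist of the probability vectors $\bm\theta\in\mathbb{R}^m$ together with the shares $\bxi^{(k)}=\sum_j\theta_j\bxi^{k,j}$, and let $\psi=\sum_j\theta_j\psi_j$. Apply Lemma~\ref{lem:sim} with accuracy $\eta$.

For each $\bpi\in\Lambda$, the lemma provides an $\eta$-optimal $\bm\theta$. By \eqref{eq:menu},
\[
c\sum\nolimits_j\theta_j\|\bpi-\bpi^j\|^2\le2\eta/\bar v+c\eta^2+3\eta .
\]
The total weight of the options with $\|\bpi-\bpi^j\|>\varrho$ therefore tends to zero with $\eta$, uniformly on $\Lambda$. Since $\Delta$ has diameter $\sqrt2$, inequality \eqref{eq:simload} and the definition of the shares give
\[
\Big\|\bs-\sum\nolimits_j\theta_j\bff(\bpi^j)\Big\|\le2\eta+2\sqrt2\,\delta\le2\eta+\frac\eps3 .
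\]
Hence $\|\bs-\bff(\bpi)\|\le2\eps/3+o(1)$ uniformly as $\eta\to0$. A sufficiently small $\eta$ proves iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
A map into $\mathcal{Q}(\bar\bs)$ is admissible with $\bw\equiv\bar\bs/\bar v$ and $V(\bpi)=\bpi^\top\bar\bs/\bar v$, so Theorem~\ref{thm:main} applies.

If $\kappa>1$, there are numbers $\gamma_k$ with $\sum_k\gamma_k=1$ and $\sum_k\gamma_k/v_k=0$. For $\bs\in\Delta$, the vectors $\rho_k\bar\bs+\gamma_k(\bs-\bar\bs)$ have the required masses, sum, and weighted sum. They are nonnegative when $\bs$ is close to $\bar\bs>\mathbf{0}$.

For $K=2$, the equations \eqref{eq:loads} have the unique solution
\[
\bs^{(1)}=\frac{\bw-\bs/v_2}{1/v_1-1/v_2},\qquad
\bs^{(2)}=\frac{\bs/v_1-\bw}{1/v_1-1/v_2}.
\]
With $\bw=\bar\bs/\bar v$, these vectors have masses $\rho_1$ and $\rho_2$. They are nonnegative exactly under the inequalities in \eqref{eq:box}.
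\end{proof}

\section{Proofs in Section \ref{sec:coupled}}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Let $\Pi(\bs)$ be the set of relative prices of the LMP vectors at $\bs$. By Lemma~\ref{lem:potential} and Assumption~\ref{ass:supply}, the correspondence
\begin{equation}\label{eq:kakutani}
(\bs,\bpi)\mapsto\bsig(\bpi)\times\Pi(\bs)
\end{equation}
has nonempty convex values and a closed graph. It maps the product of $\Delta$ and a large closed ball in $\mathcal{H}$ into itself. Kakutani's theorem gives a fixed point, and hence a GCE.

We also use a local version of this argument. Suppose that $\bz$ has a unique LMP vector, and let $U\subset\mathcal{H}$ be the closed ball of radius $\varrho>0$ about $\bpi(\bz)$. Since $\Pi$ is bounded and has a closed graph, every sufficiently small $\eps'>0$ satisfies
\begin{equation}\label{eq:usc}
\Pi(\bs)\subset U\quad\text{for all }\bs\in\Delta\text{ with }\|\bs-\bz\|\le\eps'.
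\end{equation}
Suppose that all UE loads at prices in $U$ are within $\eps'$ of $\bz$. Then \eqref{eq:kakutani} maps the product of these two neighborhoods into itself, so there is a GCE load within $\eps'$ of $\bz$.

\emph{Proof of i).} For necessity, take networks for $\eps=1/n$ and, in each, a GCE near every $\bz\in\mathcal{Z}$. Their relative prices converge to $\bpi(\bz)$. Inequality \eqref{eq:afriat} holds among these GCEs. Normalize one value of $V$ to zero. The class loads and the values of $V$ are then bounded, and a convergent subsequence establishes admissibility.

For sufficiency, let $\bs^{(k)},\bw,V$ witness strict admissibility. On the closed ball of radius $\varrho$ about each $\bpi(\bz)$, keep the class loads constant and extend $V$ affinely with slope $\bw(\bpi(\bz))$. For small $\varrho$, the balls are disjoint and \eqref{eq:afriat} still holds. The map equal to $\bz$ on the ball about $\bpi(\bz)$ is thus continuous and admissible on their union. Choose $\eps'\le\eps$ satisfying \eqref{eq:usc} for all $\bz\in\mathcal{Z}$. Theorem~\ref{thm:main} with accuracy $\eps'$ and the local argument complete the proof.

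\emph{Proof of ii).} Let $\bz^1,\dots,\bz^m\in\mathcal{Z}$ be distinct points forming an $\eps/2$-net of $\mathcal{Z}$. The map $\bz\mapsto\bpi(\bz)$ is continuous and one-to-one on the compact set $\mathcal{Z}_0$. We can therefore choose $\varrho>0$ so that, on $\mathcal{Z}_0$,
\begin{equation}\label{eq:inverse}
\|\bpi(\bz)-\bpi(\bz')\|\le3\varrho\ \Longrightarrow\ \|\bz-\bz'\|\le\eps/2,
\end{equation}
and so that the closed $2\varrho$-balls about the points $\bpi(\bz^j)$ are disjoint. By compactness and the closed graph of $\Pi$, a single $\eps'\in(0,\eps/2]$ satisfies \eqref{eq:usc} for all $\bz\in\mathcal{Z}_0$.

Let $\varphi_j:\mathcal{H}\to[0,1]$ be continuous, equal to one within distance $\varrho$ of $\bpi(\bz^j)$, and zero beyond distance $2\varrho$. Define
\[
\bff(\bpi):=\bz^1+\sum\nolimits_j\varphi_j(\bpi)(\bz^j-\bz^1)\in\mathcal{Z}_0 .
\]
Let $\Lambda$ be a closed ball containing $\Pi(\Delta)$ and all these balls. By Corollary~\ref{cor:any}, some plain network approximates $\bff$ within $\eps'$ on $\Lambda$. The local argument gives a GCE load within $\eps'$ of each $\bz^j$, and thus within $\eps$ of each point of $\mathcal{Z}$.

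Conversely, consider a GCE with load $\bs$ and relative price $\bpi$. Put $\bz:=\bff(\bpi)$. Then $\|\bs-\bz\|\le\eps'$, so $\|\bpi-\bpi(\bz)\|\le\varrho$. If $\bpi$ lies in none of the $2\varrho$-balls, then $\bz=\bz^1$. If it lies in the $j$-th ball, then \eqref{eq:inverse} gives $\|\bz-\bz^j\|\le\eps/2$. In both cases, $\bs$ is within $\eps$ of $\mathcal{Z}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ppad}]
We reduce from the following problem, which is PPAD-hard by \cite{mehta}. Given a circuit for a map $\bF:[0,1]^2\to[0,1]^2$, built from rational constants, addition, maximum, and multiplication by rational constants, find a fixed point of $\bF$.

\emph{The circuit.} Using $\max\{a,b\}=a+\max\{0,b-a\}$, write the circuit with input $\bzeta$ as
\[
h_l=\max\{0,L_l(\bzeta,h_1,\dots,h_{l-1})\},\qquad l=1,\dots,m.
\]
Here the $L_l$ are affine with coefficients of polynomial bit length, and $(h_{m-1},h_m)$ is the output. Denote the exact gate values by $h_l^*(\bzeta)$.

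Choose $A\ge1$, of polynomial bit length, that bounds these values on the square and is a Lipschitz constant for $\bF$. We also require the following. If the numbers $h_l$ satisfy the recursion with additive errors $\nu_l\ge0$, then
\begin{equation}\label{eq:propagate}
|h_l-\nu_l-h_l^*(\bzeta)|\le A\sum\nolimits_{i<l}\nu_i .
\end{equation}
By induction on $l$, this holds once $A\ge(1+C_0)^m$, where $C_0$ bounds the absolute values of the coefficients.

It suffices to find $\hat\bz\in[0,1]^2$ with $\|\bF(\hat\bz)-\hat\bz\|<2^{-p}$, for a suitable $p$ polynomial in the circuit size. This is a standard rounding argument (cf.\ \cite{ey}). Fix the branch taken by each maximum at $\hat\bz$. These branches define a polygon containing $\hat\bz$ on which $\bF$ is affine. Minimizing $\|\bF(\bz)-\bz\|_\infty$ on it is a linear program whose bit length is polynomial in the circuit size. Its value is either zero or at least $2^{-p}$, so its solution is a fixed point.

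\emph{The network.} Put $\bB\bz:=(z_1,z_2,-z_1-z_2)^\top$. Since $\kappa>1$, there are rational numbers $\gamma_k,\gamma_k'$ with
\[
\sum_k\gamma_k=\sum_k\frac{\gamma'_k}{v_k}=1,\qquad
\sum_k\frac{\gamma_k}{v_k}=\sum_k\gamma_k'=0 .
\]
Let $\Xi$ have coordinates $\bzeta$, $h_1,\dots,h_m$, and the shares. Write $\bo:=(h_{m-1},h_m)$. The constraints are
\begin{gather*}
\bzeta,\bo\in[0,1]^2,\qquad0\le h_l\le A,\\
h_l\ge L_l(\bzeta,h_1,\dots,h_{l-1}),\\
\bxi^{(k)}=\tfrac13\one+\frac{2\tau}{\rho_k}\,\bB(\gamma_k\bo-\gamma_k'\bzeta).
\end{gather*}
The rational constant $\tau>0$ is small enough that the shares are nonnegative for all $\bzeta,\bo\in[0,1]^2$. Every exact evaluation of the circuit is then feasible. The load depends only on the output $\bo$, and the weighted load depends only on the input $\bzeta$.

Put $\bs^c:=\frac16\one+\frac12\mathbf{e}_3$ and $S(\bz):=\bs^c+\tau\bB\bz$. For a rational $\eta\in(0,1/(4A)]$, let
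\[
\psi:=\tau^2\|\bB\bzeta\|^2+2\tau(\blam^0+\bs^c)^\top\bB\bzeta+\sum\nolimits_l\eta^lh_l .
\]
Apply Lemma~\ref{lem:sim} with $\delta=1/2$, $R=10$, and accuracy $\eps$. This $R$ covers all prices in \eqref{eq:threebus}.

\emph{Its equilibria.} Let $\bs$ be a GCE load. By \eqref{eq:threebus}, the price term in \eqref{eq:program} is $-2\tau(\blam^0+\bs)^\top\bB\bzeta$. Up to a constant, the objective is therefore
\begin{equation}\label{eq:circuitobj}
\|S(\bzeta)-\bs\|^2+\sum\nolimits_l\eta^lh_l .
\end{equation}
The lemma gives an $\eps$-optimal point with $\|\bs-S(\bo)\|\le\eps$. Let $\nu_l\ge0$ be its errors in the recursion.

First compare this point with the exact evaluation at the same input $\bzeta$. By \eqref{eq:propagate},
\[
\eps\ge\sum_l\eta^l\big(h_l-h_l^*(\bzeta)\big)\ge(1-2A\eta)\sum_l\eta^l\nu_l\ge\frac{\eta^m}2\sum_l\nu_l .
\]
Using \eqref{eq:propagate} again gives $\|\bo-\bF(\bzeta)\|\le4A\eps/\eta^m$. Next compare \eqref{eq:circuitobj} with its value for the exact evaluation at input $\bo$. This gives
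\[
\|S(\bzeta)-\bs\|^2\le\eps^2+2A\eta+\eps .
\]

Given $\hat\bs$ within $\eps$ of $\bs$, let $\hat\bz$ consist of the first two coordinates of $(\hat\bs-\bs^c)/\tau$, clipped to $[0,1]$. Then
\begin{align*}
\|\bF(\hat\bz)-\hat\bz\|&\le A\|\hat\bz-\bzeta\|+\|\bF(\bzeta)-\bo\|+\|\bo-\hat\bz\|\\
&\le\frac A\tau\Big(\eps+\sqrt{\eps^2+2A\eta+\eps}\Big)+\frac{4A\eps}{\eta^m}+\frac{2\eps}\tau .
\end{align*}
Choosing first $\eta$ and then $\eps$, both of polynomial bit length, makes this smaller than $2^{-p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poa}]
\emph{Upper bound.} Let $\bx$ be a GCE flow with LMP vector $\blam$. Mark the quantities of an optimal flow by a star. The UE conditions and $\blam\in\partial G(\bs)$ give
\begin{align*}
\sum\nolimits_eY_et_e(y_e)+\blam^\top\bs&\le\sum\nolimits_eY_e^*t_e(y_e)+\blam^\top\bs^*,\\
G(\bs)-\blam^\top\bs&\le G(\bs^*)-\blam^\top\bs^* .
\end{align*}
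Adding them yields
\begin{equation}\label{eq:vi}
\mathrm{SC}(\bx)\le\sum\nolimits_eY_e^*t_e(y_e)+G(\bs^*).
\end{equation}

For $\chi\ge1$, put $\mu:=\kappa\beta_d\chi^{-1/d}$. We claim that
\begin{equation}\label{eq:smooth}
Y_e^*\big(t_e(y_e)-\chi t_e(y_e^*)\big)\le\mu Y_et_e(y_e).
\end{equation}
The left side is nonpositive if $y_e^*\ge y_e$. Otherwise, put $z=y_e^*/y_e<1$. Then $t_e(y_e^*)\ge z^dt_e(y_e)$ and $Y_e^*\le\kappa zY_e$. The claim follows from $\max_{z\ge0}z(1-\chi z^d)=\beta_d\chi^{-1/d}$.

Since $G\ge0$, inequalities \eqref{eq:vi} and \eqref{eq:smooth} imply $(1-\mu)\mathrm{SC}(\bx)\le\chi\,\mathrm{SC}(\bx^*)$. Take $\chi=\max\{1,\kappa^d/(d+1)\}$. Then $\mu\le d/(d+1)$ and $\chi/(1-\mu)=P_d(\kappa)$.

\emph{Lower bound.} Put $m:=\min\{1/\kappa,(d+1)^{-1/d}\}<1$. Class~1 has mass $1$ and $v_1=1$. Class~2 has mass $m$ and $v_2=\kappa$. A change of units restores total mass one. Both classes can take a common road with travel time $y^d$ and charge at bus~3. Alternatively, class~1 can charge at bus~1 with constant travel time $1-\kappa m\ge0$, and class~2 can charge at bus~2 with zero travel time.

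The grid is a triangle without stationary loads. Lines $(3,1)$, $(1,2)$, and $(3,2)$ have reactances $m$, $1-m$, and $1$. Bus~1 has no generation. The flow from bus~3 to bus~2 is then $(ms_1+s_2-g_2)/2$. Give this line capacity $m/2$, and give the other lines large capacities.

For $\eps>0$, put $\lambda_3:=2\eps(1+m)$. The generators at buses~3 and~2 have large capacities, zero minimum outputs, and costs $\eps g_3^2$ and $(\lambda_3+\kappa)g_2+g_2^2$. The dispatch with $g_2=\max\{0,ms_1+s_2-m/2\}$ verifies Assumption~\ref{ass:supply}.

Let class~1 take the common road and class~2 its alternative. Then $\bs=(0,m,1)^\top$, and the dispatch $g_2=0$, $g_3=1+m$ saturates line $(3,2)$. With multiplier $2\kappa$ on this line, the optimality conditions hold with
\[
\blam=(\lambda_3+\kappa m,\ \lambda_3+\kappa,\ \lambda_3)^\top.
\]
Both routes of class~1 cost $1+\lambda_3$, and both routes of class~2 cost $\kappa+\lambda_3$. This is therefore a GCE, with social cost $1+\eps(1+m)^2$.

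Now let class~2 take the common road and class~1 its alternative. The load $(1,0,m)^\top$ can be served by the same dispatch. The social cost is at most
\[
1-\kappa m+\kappa m^{d+1}+\eps(1+m)^2=\frac1{P_d(\kappa)}+\eps(1+m)^2 .
\]
Letting $\eps\to0$ shows that \eqref{eq:poa} cannot be improved.
\end{proof}

\end{document}
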